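# Lower Bounds for Dissimilar Solutions of Piecewise Linear Programs in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nickel and Schöbel generate $m$ dissimilar solutions of a convex piecewise linear program by repeatedly minimizing the objective outside balls around the earlier solutions. We show that in the Euclidean plane this procedure simulates space-bounded computations, however ties are broken. For $m$ given in binary, approximating the value of the $m$-th solution within a factor of two is PSPACE-hard, even if the objective has a bounded number of pieces. If the number of pieces is unrestricted, the task is P-hard for unary $m$, and the Strong Exponential Time Hypothesis excludes running time $m^{1-\delta}$ times a polynomial in the input length. An almost linear number of real arithmetic operations in $m$ suffices.

**Key words:** Dissimilar solutions, Piecewise linear programs, Reverse convex constraints, Disk stacking, Computational complexity

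## 1. Introduction

Decision makers often want several good solutions which differ substantially from each other; see [10] and its references. Nickel and Schöbel [13] close their study of forbidden regions with a procedure for this task: compute an optimal solution, forbid a ball around it, and repeat. Their theory of bumpy sets reduces each step in the plane to the inspection of finitely many candidates. We ask how much of this iteration can be avoided.

There is reason to hope for a shortcut. The objective is convex, the dimension is two, and all balls are congruent. A closely related process, which stacks disks at the lowest free position on a cylinder, is known for producing regular rhombic patterns [3, 8]. Several deposition processes which look sequential have fast parallel algorithms [9]. Nevertheless, we show that under standard complexity assumptions there is no shortcut for the Euclidean distance.

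The closest hardness results known to us concern other settings. The greedy independent set of an arbitrary graph is P-complete [4]. The path of the simplex method is PSPACE-complete to predict for certain pivot rules, in unbounded dimension [2, 5]; our question is of the same kind. Planar packing is NP-hard in the presence of holes [7], prescribed disks [6] or a non-convex boundary [1]. The idea of sending information along crossing rows and columns of touching objects appears in the work of Abrahamsen and Stade [1]. In our problem no obstacles are given. The whole computation must be driven by one convex function, which may have only a constant number of pieces. We know of no earlier lower bound on the complexity of predicting the procedure of [13].

### 1.1. THE MODEL

Let $f=\max\{f_1,\dots,f_K\}$, where the $f_k:\mathbb R^2\to\mathbb R$ are affine and the level sets of $f$ are bounded. Let $\|\cdot\|$ be the Euclidean norm. A *run* is a sequence $x^{*1},\dots,x^{*m}$ in which each $x^{*k}$ is an optimal solution of

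$$\min f(x)\quad\text{s.t.}\quad \|x-x^{*l}\|\geqslant 1,\qquad l=1,\dots,k-1 .$$

This is the procedure of [13, Section 4] with radius 1. We consider the following weak version of predicting it.

> (VAL) Given $f\geqslant1$ with rational coefficients, and given $m$, find a number which is within a factor of 2 of $f(x^{*m})$ for at least one run.

Among all $m$-tuples with pairwise distances at least 1, any tuple with a lexicographically minimal vector of values is a run. Our lower bounds therefore apply to the lexicographic problem as well.

In Section 2 we encode programs with two counters in a recurrence on a strip of lattice points. Section 3 constructs an objective function for which every run follows this recurrence. Section 4 derives the lower bounds and gives a fast implementation of the procedure. Section 5 lists some remaining questions.

## 2. Counter programs and a lattice recurrence

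DEFINITION 1. A *counter program* has states $1,\dots,n$ with $n\geqslant2$, integer counters $X,Y$ and a positive integer bound $N$. Each state carries one of the following instructions.

1. Add given integers of absolute value at most $N$ to $X$ and $Y$, and go to $q'$.
2. If $X\geqslant\theta$, add 1 to $X$ and go to $q'$. Otherwise go to $q''$.
3. If $Y\geqslant\theta$, go to $q'$. Otherwise go to $q''$.

In the tests, $\theta$ is an integer with $0<\theta<N$, and $q'<q''$. The states 1 (reject) and $n$ (accept) add zero and go to themselves. The program starts in a given state with $X=Y=0$. It *halts within $T$ steps*, $T\geqslant1$, if both counters stay in $\{0,\dots,N-1\}$ and the state after $T$ steps is 1 or $n$.

The special form of the tests is no restriction. Give each ordinary threshold test two private successor states, numbered in the required order. After a test of $X$, let the first of them remove the added 1. This changes $n$ and $T$ by constant factors and raises $N$ by 1.

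Next consider the index set

$$I=\{(i,j)\in\mathbb Z^2: 0\leqslant i\leqslant j\leqslant i+6\}$$

in lexicographic order. We call $i$ the *column* and $j$ the *row*. The *parents* of $(i,j)$ are those of

$$W=(i-1,j),\qquad S=(i,j-1),\qquad D=(i-1,j-1)$$

which belong to $I$. Let $\Phi,\Psi:\mathbb Z\to\mathbb Z$ be nondecreasing. For $i\geqslant 1$ we determine a pair $(u,v)$ at $(i,j)$ from the pairs at its parents:

$$u=u_W,\quad v=\max\{u-\Phi(v_W-u_W),\ u_D+v_D-u\}\qquad\text{if } j=i,\tag{1}$$

$$u=u_W,\quad v=\max\{v_S,\ u_D+v_D-u\}\qquad\text{if } i<j<i+6,\tag{2}$$

$$v=v_S,\quad u=\max\{v-\Psi(u_S-v_S),\ u_D+v_D-v\}\qquad\text{if } j=i+6.\tag{3}$$

We also impose (3) at $(0,6)$, with the second term omitted.

Fix a halting counter program and put

$$L=2N,\qquad \Lambda=4Ln,\qquad Z=100n\Lambda^2,\qquad \omega=100Z .$$

Let $(q,X,Y)=(q_t,X_t,Y_t)$ be its configuration after $t\geqslant0$ steps. A superscript $+$ refers to time $t+1$. Define

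$$a=-\Lambda(q_0+\dots+q_{t-1}),\qquad b=a-X,\qquad c=b-Y+Lq .$$

The decrements $\alpha=a-a^+$, $\beta=b-b^+$ and $\gamma=c-c^+$ are

$$\alpha=\Lambda q,\qquad \beta=\alpha+X^+-X,\qquad \gamma=\beta+Y^+-Y+L(q-q^+).$$

They depend only on $(q,X,Y)$, and each is within $\Lambda/4$ of $\Lambda q$.

For $i=6t+k$ with $1\leqslant k\leqslant 6$, define $U_i,V_i,V_i'$ by adding $62Zt$ to the entries of Table 1.

*Table 1.*

| $k$ | $U_i$ | $V_i$ | $V_i'$ |
|---|---|---|---|
| 1 | $a$ | $-2Z+a^+$ | $-2Z+a^+$ |
| 2 | $-10Z+a$ | $8Z+a^+$ | $8Z+a^+$ |
| 3 | $20Z+a$ | $17Z+a+\Lambda\alpha$ | $18Z+a^+$ |
| 4 | $31Z+b$ | $30Z+b^+$ | $30Z+b^+$ |
| 5 | $40Z+b$ | $34Z+b+\Lambda\beta$ | $40Z+b^+$ |
| 6 | $49Z+c$ | $49Z+c^+$ | $49Z+c^+$ |

Put $V_0=V_0'=-13Z+Lq_0$ and $U_0=V_0-\omega$. The *nominal array* on $I$ is given by $\bar u(i,j)=U_j$, $\bar v(0,j)=V_0$ and

$$\bar v(6t+k,j)=\begin{cases}V_{6t+k}&\text{if } j<6t+8,\\ V'_{6t+k}&\text{otherwise.}\end{cases}$$

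The six columns have the following roles. Column 1 reads the state, column 4 updates $X$, and column 6 updates $Y$ and the state. Columns 3 and 5 amplify the information passed between them by the factor $\Lambda$. Column 2 generates a row which erases the amplified terms, replacing $V_i$ by $V_i'$. This erasure allows the same $\Phi$ and $\Psi$ to be used at every time step.

LEMMA 1. *There are nondecreasing functions $\Phi,\Psi$ and a set $\Xi$ of $O(n)$ integers in $(-\omega,\omega)$, all computable in polynomial time from the instructions, such that the following hold.*

1. *The nominal array satisfies (1)–(3), and the two terms of each maximum differ by at least 1. The second term is the larger one exactly at the indices*
$$(i,i),\quad (i,i+6),\quad (i+1,i+6),\quad (i+3,i+6)\qquad\text{with } i\equiv2 \pmod 6 .\tag{4}$$
2. *The jumps of $\Phi$ and $\Psi$, and their arguments in the nominal array, lie in $(-\omega,\omega)$. The set $\Xi$ contains all values of $\Phi$ and $\Psi$, the numbers $U_i-V_i$ for $i\geqslant1$, and the numbers $V_i'-U_{i+6}$ for $i\geqslant0$.*

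*Proof.* The terms added to the multiples of $Z$ in Table 1 are all within $2n\Lambda^2=Z/50$ of $a$. Hence comparisons between entries are decided by the coefficients of $Z$ whenever these differ. Subtraction gives Table 2.

*Table 2.*

| $k$ | $V_{i-1}-U_i$ | $U_i-V_i$ | $U_{i+5}-V_i'$ | $V_i'-U_{i+6}$ |
|---|---|---|---|---|
| 1 | $-13Z+Lq-X-Y$ | $2Z+\alpha$ | $51Z+c-a^+$ | $-64Z$ |
| 2 | $8Z-\alpha$ | $-18Z+\alpha$ | $54Z$ | $-44Z$ |
| 3 | $-12Z-\alpha$ | $3Z-\Lambda\alpha$ | $34Z$ | $-64Z$ |
| 4 | $-14Z+\Lambda\alpha+X$ | $Z+\beta$ | $52Z+X^+$ | $-63Z$ |
| 5 | $-10Z-\beta$ | $6Z-\Lambda\beta$ | $53Z$ | $-62Z$ |
| 6 | $-15Z+\Lambda\beta+Y-Lq$ | $\gamma$ | $53Z+Y^+-Lq^+$ | $-62Z$ |

For $i=0$ the last two entries are $53Z-Lq_0$ and $-62Z$.

*Definition of $\Phi$.* Let $(q,X,Y)$ range over all configurations with $0\leqslant X,Y<N$, reachable or not. For $k\ne2$, let $\Phi$ map the expression for $V_{i-1}-U_i$ to the expression for $U_i-V_i$. For $k=2$ prescribe the value $7Z$.

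Both arguments and values increase from one class to the next in the order $k=6,4,1,3,5,2$. We check that within each class the prescription is consistent and nondecreasing.

- For $k=2$ the value is constant. For $k=3$ and $k=5$ it is an increasing affine function of the argument.
- For $k=1$ we have $q=\lceil (Lq-X-Y)/L\rceil$.
- For $k=4$ the arguments are ordered lexicographically by $(q,X)$. The number $\beta$ increases with $q$. For fixed $q$ it is a nondecreasing function of $X$.
- For $k=6$ the number $\beta$ determines $q$, and $|Y-Lq|\leqslant\Lambda/4$. So the arguments are ordered lexicographically by $(q,\beta,Y)$. The number $\gamma$ increases with $q$. For fixed $q$ it depends only on the outcome of the test, if there is one, and it is larger on success because $q'<q''$. Success means $\beta=\Lambda q+1$ for a test of $X$, and $Y\geqslant\theta$ for a test of $Y$.

Extend $\Phi$ to $\mathbb Z$ by using the largest prescribed argument not exceeding the given one, or the smallest prescribed argument if there is none. Then $\Phi$ has $O(n)$ values, and its jumps can be read off the instructions.

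*Definition of $\Psi$ and $\Xi$.* Let $\Psi$ take the values $-64Z,-63Z,-62Z,0$, with jumps at $51.5Z$, $52.5Z$ and $53.5Z$. Then $\Psi(U_{i+5}-V_i')=V_i'-U_{i+6}$, except that for $k=2$ the value is 0. Let $\Xi$ consist of the values of $\Phi$ and $\Psi$, the number $-44Z$, and the numbers $-18Z+\Lambda q$. This gives statement 2.

*The maxima.* All congruences are modulo 6. At the indices not listed in (4), the first term equals the nominal value by construction. If $j\not\equiv2$, then $U_{j-1}<U_j$. Moreover, every $\bar v$ in column $i-1$ is smaller than every $\bar v$ in column $i$. Hence the second term is strictly smaller in these rows.

If $j\equiv2$, then $U_{j-1}-U_j=10Z$, so the second term in (1) and (2) is $V_{i-1}+10Z$.

- In (2), the difference $V_i-V_{i-1}$ has $Z$-coefficient $9,13,4,15,11$ for $k=3,4,5,6,1$. Thus the second term is larger for $k=3,5$, where it equals $V_i'$, and smaller otherwise.
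- In (1), the second term equals $V_i$ and exceeds $U_i-7Z$.
- In (3), the second term is $U_{j-1}-10Z=U_j$ and exceeds the first term $V_i'$.

All terms are integers, so statement 1 follows. □

## 3. Realization of the recurrence in the plane

Fix $m$, and put $M=3m+2$ and $\varepsilon=(mZ)^{-c_0}$. We write $O^*(y)$ for a quantity of absolute value at most $(mZ)^{c_1}y$, where $c_1$ is an absolute constant independent of $c_0$. The integer $c_0$ is a sufficiently large absolute constant, chosen last. Thus every $O^*(\varepsilon)$ below is as small as needed.

Consider the unit vectors $e=(\sqrt3/2,1/2)$, $g=(-\sqrt3/2,1/2)$ and $e+g$, and the linear forms

$$u(x)=\langle e,x\rangle,\qquad v(x)=\langle g,x\rangle,\qquad s=u-v,\qquad h=\tfrac43u+\tfrac23v .$$

We have

$$\|x\|^2=(u+v)^2+\tfrac13s^2,\qquad \|x\|\leqslant|h|+|s|,\qquad h=2u-\tfrac23s=2v+\tfrac43s .\tag{5}$$

The *site* of $(i,j)\in I$ is $p(i,j)=ie+jg$. It has $h=i$ and $s=-\frac32(j-i)$. The sites are the vertices of a tiling of the half-strip

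$$P=\{x:h\geqslant0,\ -9\leqslant s\leqslant0\}$$

by equilateral triangles of side 1. Our objective will place one point near each site, and the displacements will obey (1)–(3).

Let $\varphi_0$ be the piecewise linear function which interpolates $\varphi_0(-\frac32k)=k^2/100$ for $k=0,\dots,6$, has slope $-M$ for $s<-9$, and has slope $M$ for $s>0$. It is convex, with slopes $-\frac{11}{150},-\frac9{150},\dots,-\frac1{150}$ on $[-9,0]$. Put

$$F_0=h+\varphi_0(s)+M\max\{0,-h\}.$$

We modify $F_0$ near the three sides of $P$.

*The two long sides* encode $\Phi$ and $\Psi$. Let $\Theta$ be one of these functions, with values $\xi_1<\dots<\xi_r$. For $l\geqslant2$ let $z_l$ be the least integer with $\Theta(z_l)=\xi_l$. Define a continuous convex function $\Omega_\Theta$ by $\Omega_\Theta(0)=0$ and the following slopes: $-\omega$ to the left of $\xi_1$, $z_l-\frac12$ on $[\xi_{l-1},\xi_l]$, and $\omega$ to the right of $\xi_r$. For each integer $\bar z\in(-\omega,\omega)$,

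$$\Omega_\Theta'\leqslant\bar z-\tfrac12\ \text{ left of }\Theta(\bar z),\qquad \Omega_\Theta'\geqslant\bar z+\tfrac12\ \text{ right of }\Theta(\bar z).\tag{6}$$

On $[-\omega,\omega]$ let $\xi^2+\rho(\xi)$ be the piecewise linear interpolant of $\xi^2$ with nodes $\pm\omega$ and $\bar\xi\pm\frac14$ for $\bar\xi\in\Xi$. Elsewhere put $\rho=0$. Then $\rho\geqslant0$, and $\rho(\xi)=\frac1{16}-(\xi-\bar\xi)^2$ for $|\xi-\bar\xi|\leqslant\frac14$. Consequently, if $\xi^*$ is within $\frac14$ of $\Xi$, then

$$\rho(\xi)\geqslant\rho(\xi^*)-\tfrac12|\xi-\xi^*|\qquad\text{for all }\xi .\tag{7}$$

The function $Q_\Theta(\xi)=\xi^2+\rho(\xi)+2\Omega_\Theta(\xi)$ is convex and piecewise linear on $[-\omega,\omega]$. Let $\varphi$ agree with $\varphi_0$ on $[-9+\varepsilon\omega,-\varepsilon\omega]$. For $|\xi|\leqslant\omega$ put

$$\begin{aligned}\varphi(\varepsilon\xi)&=C_\Phi+\tfrac23\varepsilon\xi+\tfrac43\varepsilon^2Q_\Phi(\xi),\\ \varphi(-9-\varepsilon\xi)&=C_\Psi+\tfrac43\varepsilon\xi+\tfrac43\varepsilon^2Q_\Psi(\xi),\end{aligned}\tag{8}$$

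with the constants determined by continuity. Continue with slope $-M$ on the far left and $M$ on the far right. On the two short intervals the slopes of $\varphi$ are $\frac23+O^*(\varepsilon)$ and $-\frac43+O^*(\varepsilon)$, respectively. Hence $\varphi$ is convex, and its slope jumps by more than $\frac12$ at each of their four endpoints. It follows that *(8) remains valid with "$\geqslant$" for all $\xi=O^*(1)$.*

*The short side* encodes column 0. Let $\ell$ be the piecewise linear function with $\ell(-\frac32j)=\ell_j$, where

$$\ell_j=\tfrac43U_j+\tfrac23V_0\quad(0\leqslant j\leqslant5),\qquad \ell_6=\tfrac43U_6+\tfrac23V_0-1,$$

and whose only possible breakpoints are $-\frac32j$ for $j=1,\dots,5$. Define

$$F=h+\varphi(s)+M\max\{0,\varepsilon\ell(s)-h\}.$$

LEMMA 2. *There is a maximum $f$ of $O(n)$ rational affine functions with $|f(x)-F(x)|\leqslant\varepsilon^3\|x\|$. It has bounded level sets and satisfies $|f(x)-F_0(x)|\leqslant O^*(\varepsilon)(1+\|x\|)$.*

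*Proof.* At each breakpoint of $\ell$ the slope of $\varphi$ jumps by $\frac1{75}$, while that of $M\varepsilon\ell$ changes by $O^*(\varepsilon)$. So $\varphi+M\varepsilon\ell$ is convex, and

$$F=\max\{h+\varphi(s),\ (1-M)h+\varphi(s)+M\varepsilon\ell(s)\}$$

is a maximum of $O(n)$ affine functions. Since $s=\sqrt3x_1$ and $h=x_2+s/3$, their coefficients are rational, except that those of $x_1$ are rational multiples of $\sqrt3$. Rounding these to accuracy $\varepsilon^3$ gives $f$.

The second estimate holds because $\varphi-\varphi_0=O^*(\varepsilon)$ uniformly and $|\ell(s)|\leqslant O^*(1)(1+|s|)$. Finally $F_0\geqslant|h|+|s|-9\geqslant\|x\|-9$, so the level sets of $f$ are bounded. □

Fix any run of length $m$ for $f$. Associate its $k$-th point with the $k$-th index $(i,j)\in I$, and write this point as $p(i,j)+\varepsilon w$. We call $w$ its *offset* and put $u(i,j)=u(w)$, $v(i,j)=v(w)$. The *errors* are $\delta u=u-\bar u$ and $\delta v=v-\bar v$. A point is *accurate* if both errors have absolute value at most $\frac1{100}$. Accurate points have offsets $O^*(1)$.

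Suppose all points before $(i,j)$ are accurate, and consider a trial offset $w=O^*(1)$. Only the points at the parents can violate its distance constraints, since all other earlier sites are at distance at least $\sqrt3$. The directions from $W,S,D$ to the present site are $e,g,e+g$. Expanding the squared distances shows that

$$u\geqslant u_W,\qquad v\geqslant v_S,\qquad u+v\geqslant u_D+v_D\tag{9}$$

imply feasibility. Conversely, feasibility implies (9) up to $O^*(\varepsilon)$. Inequalities for missing parents are omitted.

LEMMA 3. *If all predecessors of a point $x$ of the run are accurate, then its offset is $O^*(1)$.*

*Proof.* Let $p$ be the site of $x$ and put

$$H(y)=F_0(y)-F_0(p)-\tfrac1{100}\|y-p\| .$$

Since $F_0(p(i,i+k))=i+k^2/100$, we have $H\geqslant0$ at $p$ and at all later sites, and $H\geqslant-m$ at all earlier sites. On each triangle of $P$ the function $F_0$ is affine, so $H$ is concave there.

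Obtain $x'\in P$ from $x$ by moving each of the coordinates $h$ and $s$ to its nearest admissible value. Let $d=\|x-x'\|$. By (5),

$$F_0(x)\geqslant F_0(x')+(M-1)d .$$

Write $x'=\sum\lambda_lp_l$ as a convex combination of the vertices of a triangle. Then $\|x'-p_l\|\leqslant1-\lambda_l$. If $p_l$ is an earlier site, feasibility of $x$ therefore gives $\lambda_l\leqslant d+O^*(\varepsilon)$. Hence $H(x')\geqslant-3md-O^*(\varepsilon)$, and

$$H(x)\geqslant\left(M-1-\tfrac1{100}-3m\right)d-O^*(\varepsilon)\geqslant-O^*(\varepsilon).$$

On the other hand, (9) provides a feasible point within $O^*(\varepsilon)$ of $p$. By optimality and Lemma 2,

$$F_0(x)-F_0(p)\leqslant O^*(\varepsilon)(1+\|x-p\|).$$

The last two inequalities give $\|x-p\|=O^*(\varepsilon)$. □

We can now determine the offset itself.

LEMMA 4. *Suppose that all predecessors of the point with index $(i,j)$ are accurate. If $i=0$, its errors are $O^*(\varepsilon)$. If $i\geqslant1$, its offset satisfies the applicable rule (1), (2) or (3) up to $O^*(\varepsilon)$, with the arguments of $\Phi$ and $\Psi$ rounded to the nearest integer.*

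*Proof.* By Lemma 3 we need only consider offsets $O^*(1)$. For these, $f=F+O^*(\varepsilon^3)$. In this proof $u,v,h,s$ denote the coordinates of the offset. The last term of $F$ vanishes if $i\geqslant1$. In column 0 we use induction on $j\leqslant6$.

*Case 1: $i=0$ and $j\leqslant5$.* Up to $O^*(\varepsilon^2)$ the objective equals

$$\varepsilon\bigl(h+M\max\{0,\ell_j-h\}\bigr)+\varphi(-\tfrac32j+\varepsilon s).$$

For $j=0$ there are no constraints. The expression exceeds its value at $(h,s)=(\ell_0,-\omega)$ by at least $\varepsilon(|h-\ell_0|+|s+\omega|)/150$. These are the nominal coordinates, so the errors are $O^*(\varepsilon)$.

For $j\geqslant1$ substitute $s=\frac34h-\frac32v$. The expression increases with $v$ at rate at least $\varepsilon/100$. It increases at rate at least $\varepsilon/2$ as $h$ moves away from $\ell_j$. Feasibility gives $v\geqslant v_S-O^*(\varepsilon)$, and $(h,v)=(\ell_j,v_S)$ is feasible. The optimum is therefore within $O^*(\varepsilon)$ of this offset, which is within $O^*(\varepsilon)$ of the nominal one.

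*Case 2: $i\geqslant1$ and $i<j<i+6$.* The offset given by (2) is feasible by (9). Let $(\Delta u,\Delta v)$ be the actual offset minus this one. Optimality gives

$$\lambda\Delta u+\mu\Delta v\leqslant O^*(\varepsilon^2),\qquad \lambda=\tfrac43+\sigma,\quad \mu=\tfrac23-\sigma,$$

where $\sigma\in[-\frac{11}{150},0]$ is a mean slope of $\varphi$. In particular $\mu\geqslant\frac12$ and $\lambda-\mu\geqslant\frac12$.

Feasibility gives $\Delta u\geqslant-O^*(\varepsilon)$. Depending on which term attains the maximum in (2), it also gives $\Delta v\geqslant-O^*(\varepsilon)$ or $\Delta u+\Delta v\geqslant-O^*(\varepsilon)$. Since

$$\lambda\Delta u+\mu\Delta v=(\lambda-\mu)\Delta u+\mu(\Delta u+\Delta v),$$

in both cases $\Delta u$ and $\Delta v$ are $O^*(\varepsilon)$.

*Case 3: $j=i\geqslant1$.* Here the curvature of the circle decides. Put

$$\xi=u-v,\qquad \Delta u=u-u_W,\qquad z=v_W-u_W,\qquad \kappa=2u_W-u_D-v_D .$$

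The number $z$ is within $\frac1{50}$ of its nominal value $\bar z\in\mathbb Z$. Let $\xi^*=\min\{\Phi(\bar z),\kappa\}$. We must show that $\Delta u$ and $\xi-\xi^*$ are $O^*(\varepsilon)$.

By Lemma 1, $\xi^*$ is within $\frac1{25}$ of $U_i-V_i\in\Xi$. Define

$$G(\xi)=2\Omega_\Phi(\xi)-2z\xi+\rho(\xi).$$

On $(-\infty,\kappa]$ the sum of the first two terms increases at rate at least $\frac{24}{25}$ as $\xi$ moves away from $\xi^*$, by (6). Together with (7) this gives

$$G(\xi)\geqslant G(\xi^*)+\tfrac13|\xi-\xi^*|\qquad\text{for }\xi\leqslant\kappa .\tag{10}$$

Let $1+y$ be the squared distance to the point at $W$, so that feasibility requires $y\geqslant0$. By (5),

$$y=2\varepsilon\Delta u+\varepsilon^2\left(\tfrac43(\xi+z)^2+4\Delta u(\Delta u-\xi-z)\right).\tag{11}$$

By (5), (8) and the remark following (8),

$$F\geqslant i+C_\Phi+2\varepsilon u+\tfrac43\varepsilon^2Q_\Phi(\xi),\tag{12}$$

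with equality for $|\xi|\leqslant\omega$. Substituting (11) turns the right-hand side into

$$A+y+\tfrac43\varepsilon^2G(\xi)-4\varepsilon^2\Delta u(\Delta u-\xi-z),$$

where $A=i+C_\Phi+2\varepsilon u_W-\frac43\varepsilon^2z^2$ does not depend on the new point. Equation (11) also shows $|\Delta u|\leqslant y/(2\varepsilon)+O^*(\varepsilon)$. Hence

$$F\geqslant A+\tfrac12y+\tfrac43\varepsilon^2G(\xi)-O^*(\varepsilon^3).$$

For comparison, take $\xi=\xi^*-\zeta$ with $0\leqslant\zeta\leqslant\frac18$. The equation $y=0$ has a solution $\Delta u=O^*(\varepsilon)$, with a bound uniform in $\zeta$. A suitable $\zeta=O^*(\varepsilon)$ then ensures $u+v=2u-\xi\geqslant u_D+v_D$. This comparison point is feasible and has value $A+\frac43\varepsilon^2G(\xi^*)+O^*(\varepsilon^3)$. The actual point therefore satisfies

$$\tfrac12y+\tfrac43\varepsilon^2\bigl(G(\xi)-G(\xi^*)\bigr)\leqslant O^*(\varepsilon^3).\tag{13}$$

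Since $G$ has Lipschitz constant $O^*(1)$, we first get $y=O^*(\varepsilon^2)$, and so $\Delta u=O^*(\varepsilon)$. The constraint from $D$ now gives $\xi\leqslant\kappa+O^*(\varepsilon)$. Thus (10) applies with an additive error $O^*(\varepsilon)$, and (13) yields $\xi-\xi^*=O^*(\varepsilon)$.

*Case 4: $j=i+6$.* Put $\xi=v-u$. Since $h=2v-\frac43\xi$, the second line of (8) gives (12) with $v,\Psi$ in place of $u,\Phi$. The argument of Case 3 applies with $u,v$ interchanged and $S$ in place of $W$.

If $i=0$, put $\kappa=+\infty$. The last term of $F$ is nonnegative, so the lower estimate remains valid. This term vanishes at the comparison point, because $\ell_6$ lies 1 below the nominal value of $h$. Thus (3) holds up to $O^*(\varepsilon)$ without its second term, and by Case 1 the errors are $O^*(\varepsilon)$. □

Since $m$ may be exponential in the input length, the errors must grow only polynomially in $m$.

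THEOREM 1. *In every run of length $m$ for $f$, all errors are $O^*(\varepsilon)$.*

*Proof.* Let $\eta=O^*(\varepsilon)$ be a common bound for the error terms in Lemma 4. It does not depend on the index. Consider an initial part of the run in which all points, except possibly the last, are accurate. We show that all its errors are $O(m^2\eta)$, with an absolute constant. The last point is then accurate too, and the theorem follows by induction.

The rounded arguments of $\Phi$ and $\Psi$ are the nominal ones. By Lemma 1, each maximum is attained by the same term as in the nominal array. Subtracting the nominal equations gives the following relations for $i\geqslant1$, each up to $O(\eta)$.

| Rule | Always | At indices not in (4) | At indices in (4) |
|---|---|---|---|
| (1) | $\delta u=\delta u_W$ | $\delta v=\delta u_W$ | $\delta v=\delta v_D+[\delta u_D-\delta u_W]$ |
| (2) | $\delta u=\delta u_W$ | $\delta v=\delta v_S$ | $\delta v=\delta v_D+[\delta u_D-\delta u_W]$ |
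| (3) | $\delta v=\delta v_S$ | $\delta u=\delta v_S$ | $\delta u=\delta u_D+[\delta v_D-\delta v_S]$ |

We have to bound the brackets. For $j\equiv2\pmod 6$, let $(i,j)$ be the first index in row $j$, and put

$$E_j=\delta u(i,j-1)-\delta u(i,j).$$

Then $E_2=O(\eta)$. Rows and columns have at most seven entries, so $\delta u$ is constant along each row up to $O(\eta)$. Hence the brackets of types (1) and (2) in row $j$ equal $E_j+O(\eta)$. In particular,

$$\delta v(j,j)-\delta v(j-1,j-1)=E_j+O(\eta).$$

Columns $j-1$ and $j$ contain no index from (4) governed by (2). Thus $\delta v$ is constant along each of them up to $O(\eta)$, and the bracket at $(j,j+6)$ equals $-E_j+O(\eta)$. This gives

$$E_{j+6}=E_j+O(\eta).$$

All brackets are therefore $O(m\eta)$. Each new error differs from an earlier error by $O(m\eta)$, and the errors in column 0 are at most $\eta$. The bound $O(m^2\eta)$ follows. □

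In particular, the whole run stays in a strip of width less than 6.

## 4. Lower bounds and an almost linear algorithm

The outcome of the counter program can be read from a single objective value.

THEOREM 2. *Given a counter program with $n$ states, and a number $T$ in binary such that the program halts within $T$ steps, put $m=126T+8$. In polynomial time one can construct a rational number $\tau^*>0$ and a maximum $\hat f\geqslant1$ of $O(n)$ rational affine functions, with bounded level sets, such that every run for $\hat f$ satisfies*

$$\hat f(x^{*m})\leqslant\tau^*\ \text{ if the program accepts},\qquad \hat f(x^{*m})\geqslant5\tau^*\ \text{ if it rejects}.$$

*Proof.* Construct $f$ as in Section 3. This uses only $\Phi,\Psi,\Xi$ and column 0 of the nominal array, so the program need not be executed. All numbers have $O(\log(mZ))$ bits.

The $m$-th index is $(i,i)$ with $i=18T+1$. By Theorem 1 and the equality case of (12),

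$$f(x^{*m})=i+C_\Phi+2\varepsilon\Bigl(186ZT-\Lambda\sum_{t<3T}q_t\Bigr)+O^*(\varepsilon^2).$$

The sum is at least $T+2Tn$ if the program accepts, and at most $Tn+2T$ if it rejects. Let $\tau>0$ be the main term of this expression with the sum replaced by $\frac32T(n+1)$. Then $f(x^{*m})\leqslant\tau-\varepsilon$ in the first case, and $f(x^{*m})\geqslant\tau+\varepsilon$ in the second. Put

$$\tau^*=\tau+2,\qquad \hat f=2+\max\{f,\ \tau+4\tau^*(f-\tau)/\varepsilon\}.$$

This is a strictly increasing function of $f$, so it has the same runs. It has at most twice as many pieces and satisfies the two required inequalities. Finally $\min f=f(x^{*1})=O^*(\varepsilon)$, so $\hat f\geqslant1$. □

The Strong Exponential Time Hypothesis (SETH) [12] implies that for no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the length of the formula.

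THEOREM 3.

(a) *There is an absolute constant $K_0$ such that (VAL), with $m$ in binary, is PSPACE-hard for $K\leqslant K_0$.*

(b) *With $K$ unrestricted and $m$ in unary, (VAL) is P-hard under NC reductions.*

(c) *With $K$ unrestricted and $m$ in binary, SETH implies that for no $\delta\in(0,1)$ can (VAL) be solved in time $m^{1-\delta}$ times a polynomial in the input length.*

*Proof.* An answer to (VAL) distinguishes the two cases of Theorem 2. It remains to supply the counter programs. By the remark after Definition 1 we may use ordinary threshold tests.

ad (a) Fix a one-tape Turing machine which decides a PSPACE-complete language in polynomial space. We use its standard simulation by three counters with increments, decrements and zero tests [11, Chapter 7]. Two counters hold the two halves of the tape as integers in a fixed base, and the third serves for multiplication and division by that base. The resulting machine is fixed, and its counters $y_0,y_1,y_2$ stay below a number $B$ with polynomially many bits.

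Store $X=y_0+y_1B+y_2B^2$. One initial addition loads the input. An increment or decrement of $y_k$ adds $\pm B^k$. A zero test of $y_k$ has three stages.

1. While $X\geqslant B^{k+1}$, move the amount $B^{k+1}$ from $X$ to $Y$.
2. Test whether $X\geqslant B^k$, and remember the answer in the state.
3. While $Y\geqslant B^{k+1}$, move this amount back.

The number $n$ of states is an absolute constant, and $N=B^3+2$ suffices. No configuration is repeated before the program halts, so we can take $T=nN^2$.

ad (b) Consider a fixed one-tape machine with space bound $S_0$ and time bound $T_0$. Write its configuration as a word of length $O(S_0)$, with the state attached to the scanned symbol. Store this word in $X$, in a fixed base $B$ which is a power of two. Each digit of the next configuration depends on three consecutive digits of the present one.

The program reads $X$ from the most significant digit downwards. It finds digit $k$ by comparisons with $B^k,2B^k,\dots,(B-1)B^k$ and subtracts its contribution. It keeps the position and the last three digits in its state, and adds the contributions of the new digits to $Y$. A second pass copies $Y$ back to $X$ and leaves $Y=0$. On reading a halting state, the program accepts or rejects accordingly. This gives

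$$n=O(S_0),\qquad \log N=O(S_0),\qquad m=O(S_0T_0).\tag{14}$$

For a language in P all these quantities are polynomial. The instructions can be written down independently of each other. The construction of $\hat f$ needs only sorting, prefix sums, a bounded number of layers of rational arithmetic, and an approximation of $\sqrt3$ to polynomially many bits. All of these are in NC.

ad (c) Apply (14) to a machine which tries all assignments of a CNF formula with $\nu$ variables. The instance of (VAL) has length polynomial in that of the formula, and $m$ is at most $2^\nu$ times a polynomial. An algorithm with the stated running time would contradict SETH. □

By changing the constant 4 in the definition of $\hat f$, the factor 2 in (VAL) can be replaced by any constant.

To see how close (c) is to an upper bound, we maintain a candidate set of the kind used in [13] from one step to the next. The *cells* of $f$ are its two-dimensional domains of linearity. Together they have $O(K)$ edges and vertices.

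ALGORITHM for computing a run.

Input: $f_1,\dots,f_K$ and $m$.

Output: $x^{*1},\dots,x^{*m}$.

1. Compute the cells. Insert their vertices into a heap ordered by $f$.
2. Remove points from the heap until one has distance at least 1 from all points chosen so far. Choose it, and stop if it is the $m$-th.
3. Intersect the unit circle around the new point with the cell edges and with the earlier circles. Insert the intersection points into the heap and go to Step 2.

THEOREM 4. *The algorithm computes a run with $O(K^2\log K+mK(K+\log^2m))$ operations, if real arithmetic, comparisons and square roots have unit cost.*

*Proof.* In each step the set of optimal solutions is nonempty and compact. Take its point $x$ with lexicographically smallest coordinates, and suppose that $x$ has never been inserted. Then either $x$ is interior to a cell and lies on at most one circle, or $x$ is interior to an edge and lies on no circle. In both cases $x$ is the midpoint of a feasible segment on which $f$ is affine; if $x$ lies on a circle, use the tangent. By optimality $f$ is constant on this segment, which contradicts the choice of $x$. Removed points never become feasible again, so the algorithm is correct.

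Step 1 takes $O(K^2\log K)$ operations by intersecting half-planes. The chosen points have pairwise distances at least 1, so a square of side 4 contains only $O(1)$ of them. A dynamic range tree [14] reports these, and supports insertions, in $O(\log^2m)$ operations. Each execution of Step 3 thus creates $O(K)$ candidates. Each candidate costs $O(K+\log^2m)$ operations for evaluation, heap handling and the feasibility test. □

## 5. Conclusions

In the Euclidean plane, the procedure of Nickel and Schöbel can be carried out with a number of real operations almost linear in $m$. Under SETH, no bit-model algorithm with polynomial dependence on the input length achieves an exponent of $m$ below one, even for a rough estimate of the last value. For a sufficiently large fixed number of pieces, no polynomial-time rule gives this estimate unless P = PSPACE.

Several questions remain. Theorem 4 counts real operations rather than bit operations, and we have not shown that (VAL) belongs to PSPACE. We have not tried to minimize $K_0$. Finally, Case 3 of Lemma 4 uses the curvature of the circle, so the distances $l_1$ and $l_\infty$, which are also considered in [13], would need a different construction.
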